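# A SHORT CONVERGENCE PROOF FOR THE ADAPTIVE PROJECTED SUBGRADIENT METHOD IN DIFFUSION NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We derive all three parts of the convergence theorem of Cavalcante, Yamada, and Mulgrew from one inequality. As in their theorem, the local convex costs have a common minimizer (a time-invariant one for the asymptotic statements), and the mixing matrices have unit norm and fix the vectors in consensus. The inequality itself gives monotone approximation. Its sum over time gives asymptotic optimality when the subgradients and regularization constants are bounded and the step sizes stay away from 0 and 2. The same sum gives consensus when the mixing matrices are consensus matrices with a uniform singular value gap. The consensus proof requires no products of matrices, vanishing steps, or bounded subgradients.

***Index Terms*—** distributed optimization, subgradient methods, consensus, diffusion networks

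## 1. INTRODUCTION

Sensors spread over a region often have to estimate a common parameter from data that each of them sees only in part. In a diffusion network, every node alternates between improving its own estimate and mixing it with those of its neighbors. Cavalcante, Yamada, and Mulgrew [1] use the adaptive projected subgradient method [2], a time-varying form of Polyak's method [3], for the first task. Their main theorem gives conditions for monotone approximation, asymptotic optimality, and consensus. For its proof they refer to [4].

The usual analysis has two stages. A descent inequality first shows that the local steps vanish. The recursion is then unrolled to show that repeated mixing damps the accumulated steps (see [5, Appendix C], which follows [4, Lemma 2]). A different line of work obtains consensus from the decrease that averaging causes in a Lyapunov function [6–8], but it assumes nonnegative weights, and the theorem in [1] does not.

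Here we remove the second stage. The first stage ordinarily discards the amount by which mixing reduces the squared distance to a solution. By the Pythagorean theorem, this amount controls the disagreement among the nodes. If we keep it, the sum that proves optimality also proves consensus. The idea of retaining this decrease is that of [6]. Our contribution is to carry it out, in a few lines, under the spectral hypothesis of [1]. The proof is self-contained and uses no result from the references.

## 2. BASIC TOOLS IN CONVEX ANALYSIS

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|\cdot\|_2$ for the spectral norm. A vector $\boldsymbol g$ is a *subgradient* of a convex function $\Theta:\mathbb R^M\to\mathbb R$ at $\boldsymbol y$ if

$$\langle \boldsymbol g,\boldsymbol y-\boldsymbol x\rangle\ge\Theta(\boldsymbol y)-\Theta(\boldsymbol x)\qquad(\forall\boldsymbol x\in\mathbb R^M).\tag{1}$$

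The *consensus subspace* is $C:=\{\boldsymbol 1_N\otimes\boldsymbol a\mid\boldsymbol a\in\mathbb R^M\}\subseteq\mathbb R^{MN}$. The columns of $\boldsymbol B:=(\boldsymbol 1_N\otimes\boldsymbol I_M)/\sqrt N$ form an orthonormal basis of $C$. Hence

$$\boldsymbol J:=\boldsymbol B\boldsymbol B^T\quad\text{and}\quad\boldsymbol Q:=\boldsymbol I_{MN}-\boldsymbol J$$

are the orthogonal projections onto $C$ and $C^\perp$. In particular, the $N$ blocks of a vector $\boldsymbol\psi\in\mathbb R^{MN}$ agree if and only if $\boldsymbol Q\boldsymbol\psi=\boldsymbol 0$.

## 3. PROPOSED PROOF

### 3.1. Problem formulation

At time $i$, node $k\in\mathcal N:=\{1,\dots,N\}$ holds an estimate $\boldsymbol h_k[i]\in\mathbb R^M$ and a convex cost $\Theta_k[i]:\mathbb R^M\to[0,\infty)$. This cost has minimum value $\Theta_k^\star[i]$ and a nonempty set of minimizers $\Omega_k[i]$. Put $\Omega[i]:=\bigcap_{k\in\mathcal N}\Omega_k[i]$, and stack the estimates into $\boldsymbol\psi[i]\in\mathbb R^{MN}$.

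Each node selects a subgradient $\boldsymbol g_k[i]$ of $\Theta_k[i]$ at $\boldsymbol h_k[i]$, a step size $\mu_k[i]\in[0,2]$, and a regularization constant $\delta_k[i]>0$. With

$$f_k[i]:=\Theta_k[i](\boldsymbol h_k[i])-\Theta_k^\star[i]\ge0,\qquad\alpha_k[i]:=\frac{f_k[i]}{\|\boldsymbol g_k[i]\|^2+\delta_k[i]},$$

the method of [1] is

$$\boldsymbol\psi[i+1]=\boldsymbol P[i]\begin{bmatrix}\boldsymbol h_1[i]-\mu_1[i]\alpha_1[i]\boldsymbol g_1[i]\\ \vdots\\ \boldsymbol h_N[i]-\mu_N[i]\alpha_N[i]\boldsymbol g_N[i]\end{bmatrix},\tag{2}$$

where $\|\boldsymbol P[i]\|_2=1$ and $\boldsymbol P[i]\boldsymbol x=\boldsymbol x$ for all $\boldsymbol x\in C$.

To run (2) with local communication, $\boldsymbol P[i]$ must be compatible with the graph of the network. The proof does not use compatibility, so we do not assume it.

### 3.2. Convergence of the diffusion adaptive projected subgradient method

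**Definition 1** ([1]) *We call $\boldsymbol P\in\mathbb R^{MN\times MN}$ a consensus matrix if*

*i) both $\boldsymbol P$ and $\boldsymbol P^T$ fix every vector of $C$;*

*ii) $M$ singular values of $\boldsymbol P$ equal one, and all others are smaller than one.*

**Lemma 1** (Properties of consensus matrices) *Let $\boldsymbol P$ be a consensus matrix and $\boldsymbol X:=\boldsymbol P-\boldsymbol J$.*

1. *We have $\boldsymbol X\boldsymbol J=\boldsymbol J\boldsymbol X=\boldsymbol 0$ and $\|\boldsymbol X\|_2<1$.*
2. *If $\|\boldsymbol X\|_2\le1-\epsilon$ with $\epsilon>0$, then*

$$\|\boldsymbol P\boldsymbol w\|^2+\epsilon\|\boldsymbol Q\boldsymbol P\boldsymbol w\|^2\le\|\boldsymbol w\|^2\qquad(\forall\boldsymbol w\in\mathbb R^{MN}).\tag{3}$$

*Proof.* 1. Condition i) says that $\boldsymbol P\boldsymbol J=\boldsymbol J\boldsymbol P=\boldsymbol J$, so $\boldsymbol X\boldsymbol J=\boldsymbol J\boldsymbol X=\boldsymbol 0$. Thus $\boldsymbol P^T\boldsymbol P=\boldsymbol J+\boldsymbol X^T\boldsymbol X$ acts as the identity on $C$ and as $\boldsymbol X^T\boldsymbol X$ on $C^\perp$. The subspace $C$ accounts for all $M$ unit singular values, so ii) gives $\|\boldsymbol X\|_2<1$.

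2. In $\boldsymbol P\boldsymbol w=\boldsymbol J\boldsymbol w+\boldsymbol X\boldsymbol Q\boldsymbol w$, the first term lies in $C$ and the second in $C^\perp$. Since $(1+\epsilon)(1-\epsilon)^2\le1$, the left side of (3) is

$$\|\boldsymbol J\boldsymbol w\|^2+(1+\epsilon)\|\boldsymbol X\boldsymbol Q\boldsymbol w\|^2\le\|\boldsymbol J\boldsymbol w\|^2+\|\boldsymbol Q\boldsymbol w\|^2=\|\boldsymbol w\|^2.\qquad\blacksquare$$

**Theorem 1** (Convergence in diffusion networks) *In the setting of Sect. 3.1, the sequence generated by (2) has the following properties.*

*(a) (Monotone approximation) Let $\boldsymbol h^\star\in\Omega[i]$ and $\boldsymbol\psi^\star:=\boldsymbol 1_N\otimes\boldsymbol h^\star$. If some node $k$ has $\boldsymbol h_k[i]\notin\Omega_k[i]$ and $\mu_k[i]\in(0,2)$, then*

$$\|\boldsymbol\psi[i+1]-\boldsymbol\psi^\star\|<\|\boldsymbol\psi[i]-\boldsymbol\psi^\star\|.$$

*For (b) and (c), assume that $\Omega:=\bigcap_{i\ge K_0}\Omega[i]\ne\emptyset$ for some $K_0\in\mathbb N$. Take any $\boldsymbol h^\star\in\Omega$ and set $R:=\|\boldsymbol\psi[K_0]-\boldsymbol 1_N\otimes\boldsymbol h^\star\|$.*

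*(b) (Asymptotic optimality) Suppose that $\mu_k[i]\in[\epsilon_1,2-\epsilon_2]\subset(0,2)$ and $\|\boldsymbol g_k[i]\|^2+\delta_k[i]\le L<\infty$ for all $k$ and all $i\ge K_0$. Then*

$$\sum_{i\ge K_0}\sum_{k\in\mathcal N}f_k[i]^2\le\frac{LR^2}{\epsilon_1\epsilon_2}.$$

*If also $\Theta_k^\star[i]=\Theta_k^\star$ for all $k$ and all $i\ge K_0$, then*

$$\lim_{i\to\infty}\sum_{k\in\mathcal N}\Theta_k[i](\boldsymbol h_k[i])=\Theta^\star:=\sum_{k\in\mathcal N}\Theta_k^\star,$$

*and $\Theta^\star=\sum_{k\in\mathcal N}\Theta_k[i](\boldsymbol h^\star)$ for $i\ge K_0$.*

*(c) (Convergence to consensus) Suppose that, for some $\epsilon_3>0$ and all $i\ge K_0$, $\boldsymbol P[i]$ is a consensus matrix with $\|\boldsymbol P[i]-\boldsymbol J\|_2\le1-\epsilon_3$. Then*

$$\sum_{i>K_0}\|\boldsymbol Q\boldsymbol\psi[i]\|^2\le\frac{R^2}{\epsilon_3},\qquad\text{and hence}\qquad\lim_{i\to\infty}(\boldsymbol I_{MN}-\boldsymbol B\boldsymbol B^T)\boldsymbol\psi[i]=\boldsymbol 0.$$

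*Proof.* The matrix $\boldsymbol P[i]$ satisfies (3) with $\epsilon:=0$ in (a) and (b), because $\|\boldsymbol P[i]\|_2=1$, and with $\epsilon:=\epsilon_3$ in (c), by Lemma 1.

Let $\boldsymbol h^\star\in\Omega[i]$ and $\boldsymbol\psi^\star:=\boldsymbol 1_N\otimes\boldsymbol h^\star$, and drop the index $[i]$ from the quantities at the nodes. Apply (3) to the vector $\boldsymbol w$ with blocks $\boldsymbol h_k-\boldsymbol h^\star-\mu_k\alpha_k\boldsymbol g_k$. Since $\boldsymbol P[i]\boldsymbol w=\boldsymbol\psi[i+1]-\boldsymbol\psi^\star$ and $\boldsymbol Q\boldsymbol\psi^\star=\boldsymbol 0$, we obtain

$$\begin{aligned}\|\boldsymbol\psi[i+1]-\boldsymbol\psi^\star\|^2+\epsilon\|\boldsymbol Q\boldsymbol\psi[i+1]\|^2&\le\sum_{k}\|\boldsymbol h_k-\boldsymbol h^\star-\mu_k\alpha_k\boldsymbol g_k\|^2\\&\le\|\boldsymbol\psi[i]-\boldsymbol\psi^\star\|^2-\sum_{k}\mu_k(2-\mu_k)\alpha_kf_k.\end{aligned}\tag{4}$$

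For the second inequality, expand the squares and use $\langle\boldsymbol g_k,\boldsymbol h_k-\boldsymbol h^\star\rangle\ge f_k$, which is (1), and $\alpha_k\|\boldsymbol g_k\|^2\le f_k$, which follows from the definition of $\alpha_k$.

Every term of the last sum in (4) is nonnegative, and the term of the node named in (a) is positive. This proves (a).

For $\boldsymbol h^\star\in\Omega$, summing (4) over $i\ge K_0$ gives

$$\sum_{i\ge K_0}\Big(\epsilon\|\boldsymbol Q\boldsymbol\psi[i+1]\|^2+\sum_k\mu_k(2-\mu_k)\alpha_kf_k\Big)\le R^2.$$

The first term gives (c). In (b), we have $\mu_k(2-\mu_k)\alpha_kf_k\ge\epsilon_1\epsilon_2f_k^2/L$, so the second term gives the stated bound. Hence $f_k[i]\to0$ for every $k$. The remaining claims follow from $\Theta_k[i](\boldsymbol h_k[i])=\Theta_k^\star+f_k[i]$ and $\Theta_k[i](\boldsymbol h^\star)=\Theta_k^\star$. $\blacksquare$

**Remark 1** Theorem 1 contains [1, Theorem 1]. The constant $L$ exists there because the subgradients and the numbers $\delta_k[i]$ are assumed bounded, and the decomposition asserted in its part (c) is Lemma 1.1. Part (c) above is stronger than the original: it needs no bound on the subgradients, no constant optimal values, and no condition on the step sizes beyond $\mu_k[i]\in[0,2]$.

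## 4. APPLICATION AND COMPARISON

### 4.1. Acoustic source localization

The localization costs in [1] have the form

$$\Theta_k[i](\boldsymbol h)=\sum_l\omega_{l,k}\,d^2(\boldsymbol h,C_l[i]),$$

where $d$ is the Euclidean distance, the sets $C_l[i]$ are closed and convex, and the weights are nonnegative with $\sum_l\omega_{l,k}=1$. Suppose that one point lies in every $C_l[i]$ for $i\ge K_0$. This point belongs to $\Omega$.

Run (2) with consensus matrices as in Theorem 1(c). For any step sizes in $[0,2]$, the squared distance to consensus per node, averaged over $n$ iterations, then satisfies

$$\frac1n\sum_{i=K_0+1}^{K_0+n}\frac{\|\boldsymbol Q\boldsymbol\psi[i]\|^2}{N}\le\frac{R^2}{\epsilon_3Nn}.$$

### 4.2. Comparison with earlier proofs

The second inequality in (4) is Polyak's classical estimate [2, 3]. Measuring the speed of averaging by $\|\boldsymbol P-\boldsymbol J\|_2$ is also standard [9], as is adding the decrements of two maps applied in succession [10]. The saving lies in the treatment of consensus.

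*The two-stage argument.* After the descent inequality, the argument in [5] shows that the update differs from pure mixing by a vanishing term. It then iterates this relation, multiplies by $\boldsymbol Q$, and follows the limit argument of [4, Lemma 2]. (Our knowledge of the proof in [4] is second-hand and rests on this account.) The unrolling can be compressed into the familiar recursion

$$\|\boldsymbol Q\boldsymbol\psi[i+1]\|\le(1-\epsilon_3)\big(\|\boldsymbol Q\boldsymbol\psi[i]\|+\|\boldsymbol s[i]\|\big),$$

where $\boldsymbol s[i]$ stacks the local steps. Even then, one must prove that $\boldsymbol s[i]\to\boldsymbol 0$ and pass to the limit in a perturbed contraction. Our proof replaces both tasks with the one-line estimate in Lemma 1.2.

The fact $\boldsymbol s[i]\to\boldsymbol 0$ is not hidden in our argument, since it can fail under the hypotheses of Theorem 1(c). Take $M=1$, $\Theta_k[i](h)=|h|$, $\mu_k[i]=2$, $\delta_k[i]=\delta[i]:=2^{-i-1}$, and a fixed consensus matrix $\boldsymbol P$. Then

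$$\boldsymbol s[i]=\frac{2}{1+\delta[i]}\,\boldsymbol\psi[i],\qquad\boldsymbol J\boldsymbol\psi[i+1]=-\frac{1-\delta[i]}{1+\delta[i]}\,\boldsymbol J\boldsymbol\psi[i].$$

If $\boldsymbol J\boldsymbol\psi[0]\ne\boldsymbol 0$, the norm $\|\boldsymbol J\boldsymbol\psi[i]\|$ has a positive limit because $\sum_i\delta[i]<\infty$. The steps therefore stay away from zero, while Theorem 1(c) still gives consensus.

*Lyapunov arguments.* The closest earlier idea is due to Nedić and Liu [6]. They express the decrease caused by averaging as a sum over pairs of nodes, bound it from below along paths in a spanning tree, and apply the method to projections onto fixed sets. Agrawal, Cavalcante, and Stańczak [7] use time-varying quadratic Lyapunov functions for a noisy version of the present method with diminishing mixing steps. Fullmer and Morse [8, Sect. IV-B] treat doubly stochastic averaging as a paracontraction and invoke a convergence theorem for finite families of such maps.

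These works also cover stochastic matrices that are not doubly stochastic, which Theorem 1 does not. However, they require nonnegative weights (in expectation, in [7]), and Definition 1 allows negative ones. For example, with $M=1$ and $N=3$, the consensus matrix $\boldsymbol J-\frac34\boldsymbol Q$ has diagonal entries $-\frac16$. Inequality (3) covers such matrices and needs no pairwise expansion, path estimate, or auxiliary convergence theorem.

## 5. FINAL REMARKS

We have obtained the main theorem of [1], with explicit bounds and fewer hypotheses for consensus, from the subgradient inequality, the Pythagorean theorem, and one telescoping sum. As in [1], the optimality statement concerns each local cost evaluated at the estimate of its own node, and convergence of the estimates to a single point is not asserted.
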